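# A Short Analysis of Follow-the-Perturbed-Leader for Adversarial MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret guarantees of Dai, Luo and Chen (2022) for Follow-the-Perturbed-Leader (FTPL) in Adversarial Markov Decision Processes (AMDPs) with bandit feedback. Their proof splits the regret into a bias term, an error term and a stability term, the last of which requires second moments of the loss estimators. We give a proof that uses neither this decomposition nor second moments. Each observed loss is charged directly to the growth of a potential during its own re-sampling loop. Summing the charges gives their $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK})$ bound. The same sum gives their bounds for unknown transitions, delayed feedback and infinite horizons. For unknown transitions, one short recursion replaces two lemmas imported from earlier work.

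## 1 Introduction

In an AMDP (Even-Dar et al., 2009), an agent acts under fixed dynamics while the losses change arbitrarily. FTPL suits this model because each update is an ordinary planning problem. Dai, Luo and Chen (2022), henceforth DLC, showed that FTPL with Laplace noise and Geometric Re-sampling works under bandit feedback. Their basic theorem concerns episodic AMDPs with a known transition, and three further theorems extend it.

We give a simpler proof of the basic theorem and of all three extensions, with the same algorithms and tuning. Theorems 4–7 below carry the same numbers as in DLC.

**Table 1.** The four guarantees and their proofs. Logarithmic factors are omitted.

| Setting | Regret | Proof in DLC | Proof here |
|---|---|---|---|
| Known transition (Theorem 4) | $H^{3/2}\sqrt{SAK}$ | Three-term decomposition; exact mean and second moment of the estimator; separate same-step and cross-step products | Lemma 3, summed over steps |
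| Unknown transition (Theorem 5) | $H^2S\sqrt{AK}+H^3S^3A$ | Four-term decomposition; two imported occupancy lemmas | The same sum and one recursion |
| Delayed feedback (Theorem 6) | The above plus $H^{3/2}\sqrt{SA\mathfrak D}$ | Two auxiliary learners; another stability bound | A count of missing estimators |
| Infinite horizon (Theorem 7) | $A^{1/2}(SD)^{2/3}T^{5/6}$ | All three terms bounded again; policy switching | The same sum; policy switching |

Our contributions are as follows.

1. We show that an observed loss pays for itself (Lemma 3). Each re-sampling trial raises the potential by roughly the loss times the trial's success probability, and the loop stops at the first success. The potential therefore gains roughly the loss. Truncation and instability both cause a shortfall that is *linear* in the number of trials, so the mean of a geometric variable controls both. Section 3.1 contains the complete proof of Theorem 4.

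2. We show that an unknown transition costs only the amount by which the upper occupancy bounds sum to more than one. This excess satisfies a Bellman-type inequality, which we unroll. See Section 3.2.

3. We treat episodes, delays and epochs alike, through the number of estimators that the current policy has not yet seen. See Sections 4 and 5.

Two points about the statements need care. First, we draw a fresh perturbation for every policy choice, as the analysis in DLC assumes. Their pseudocode reuses one perturbation, and Appendix D shows that this literal version has linear regret. Second, we display the lower-order term $H^3S^3A$. DLC omit it from their theorem statements, but their proof yields it too (see their Appendix B.2).

### 1.1 Related Work

**Follow-the-Perturbed-Leader:** The closest work is DLC, whose proofs of these theorems are the only ones we know. They follow the analysis of Neu and Bartók (2016), who introduced Geometric Re-sampling. We keep two standard ingredients. One is the smoothed potential of Abernethy et al. (2014, 2015). The other is the comparison of shifted noise densities, which goes back to Kalai and Vempala (2005) and underlies Lemma 3 of DLC; see also Abernethy et al. (2019). Our addition is to apply them one trial at a time and compare the result with the true loss. Recently, Wei (2026) analyzed a different FTPL algorithm for general action sets through the Hessian of the potential.

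**Episodic AMDPs and Delayed Feedback:** Upper occupancy bounds are due to Jin et al. (2020). DLC control them through Lemma 4 of that paper and the proof of Lemma A.3 of Jin et al. (2022). Our recursion instead borrows the factor $1+1/H$ from the analysis of stochastic MDPs by Azar et al. (2017).

Other algorithms now achieve sharper rates, both with delays and a known transition (van der Hoeven et al., 2023) and with an unknown transition (Li and Tsuchiya, 2026; Zhang, 2026). Kulkarni et al. (2026) and Li and Tsuchiya (2026) also break a re-sampling estimator into pieces. Their algorithms deliver the pieces over later episodes, whereas our splitting occurs only in the proof.

**Infinite-Horizon AMDPs:** The switching procedure and its analysis are due to Chandrasekaran and Tewari (2021). Our bound on the perturbation in this setting follows the exponential-moment argument of Syrgkanis et al. (2016). We include both proofs. The only concentration result that we quote is Bernstein's inequality.

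## 2 Preliminaries

**General Notations:** Let $[N]=\{1,\dots,N\}$ and let $\mathbf e_i$ be the $i$-th unit vector. Vector inequalities are coordinatewise. A *perturbation* $z$ is a vector with independent coordinates of density $\frac\eta2e^{-\eta|t|}$. We write $G\sim\mathrm{Geo}(q)$ if $\Pr\{G=j\}=q(1-q)^{j-1}$ for $j\ge1$, so that $\mathbb EG=1/q$. Ties are broken by a fixed measurable rule, and $\widetilde{\mathcal O}$ hides logarithmic factors.

**Episodic AMDPs:** There are $S$ states, $A$ actions and $K$ episodes of $H$ steps. Each episode starts at $s^1$ and follows the transition $\mathbb P=(\mathbb P^h)_{h\in[H]}$. Vectors are indexed by triples $i=(h,s,a)$, and the $SA$ triples with a given $h$ form *layer* $h$.

The loss vectors $\ell_1,\dots,\ell_K$ have entries in $[0,1]$ and are fixed in advance. We write $\ell_k^h$ for $\ell_k$ with all layers but $h$ set to zero. At step $h$ of episode $k$, the agent visits $i_k^h=(h,s_k^h,a_k^h)$, and the only loss she sees is $\ell_k(i_k^h)$.

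Let $\Pi$ be the set of deterministic Markov policies. The *occupancy measure* $\mu_\pi(i;P)$ is the probability that $\pi$ visits $i$ under transition $P$. We drop $P$ when $P=\mathbb P$. With $\mu^*$ denoting the occupancy measure of the best policy in hindsight, the regret is
$$\mathcal R_K=\mathbb E\sum_{k,h}\ell_k(i_k^h)-\sum_k\langle\mu^*,\ell_k\rangle .$$

**Delayed Feedback:** The losses of episode $k$ arrive at the end of episode $k+d_k$, while its trajectory is seen at once. The delays are fixed in advance, and $\mathfrak D=\sum_kd_k$ is known.

**Infinite-Horizon AMDPs:** There is a single episode of $T$ steps, so vectors have $T$ layers. The transition is known and does not depend on time. The regret $\mathcal R_T$ is measured against the $A^S$ stationary deterministic policies, which now form $\Pi$. As in DLC, the MDP is communicating and satisfies Assumption 2.

**Definition 1.** An MDP is *communicating* if there is a finite $D\ge1$ such that any state can be reached from any other in at most $D$ expected steps by a suitable policy. The least such $D$ is its *diameter*.

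**Assumption 2.** Some pair $(s^*,a^*)$ satisfies $\mathbb P(s^*\mid s^*,a^*)=1$.

## 3 FTPL for Episodic AMDPs

### 3.1 Known Transition

> **Algorithm 1** (DLC). Parameters: $\eta>0$ and an integer $L\ge1$. In episode $k$:
>
> 1. Let $y_k$ be the sum of the estimators from earlier episodes.
> 2. Draw a fresh $z$ and play $\pi_k=\arg\min_{\pi\in\Pi}\langle\mu_\pi,y_k+z\rangle$.
> 3. For each $h$, run independent trials. A trial draws a policy as in line 2, simulates it, and succeeds if it visits $i_k^h$. Stop at the first success or after $L$ trials. If $M$ trials were run, set $\widehat\ell_k^h=M\,\ell_k(i_k^h)\,\mathbf e_{i_k^h}$.

**Analysis:** Let $X$ be a nonempty compact set of occupancy measures, for now $X=\{\mu_\pi:\pi\in\Pi\}$. Define the potential and the mean leader by
$$\Phi(y)=\mathbb E_z\min_{\mu\in X}\langle\mu,y+z\rangle,\qquad x(y)=\mathbb E_z\operatorname*{arg\,min}_{\mu\in X}\langle\mu,y+z\rangle .$$
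For all vectors $v,y$ and all $c\ge0$,
$$\Phi(v)-\Phi(v-c\mathbf e_i)\ \ge\ c\,x_i(v)\ \ge\ c\,e^{-\eta\|v-y\|_1}x_i(y).\tag{1}$$
The first inequality holds because the minimizer for $v+z$ is a candidate for $v-c\mathbf e_i+z$. The second holds because $\mu\ge0$ and, by the triangle inequality, the density of $v+z$ is everywhere at least $e^{-\eta\|v-y\|_1}$ times that of $y+z$.

In the next lemma, $c$ is an observed loss, $y$ is the vector that the agent used, and $u$ is the sum of all estimators so far. For Theorem 4 we only need the case $q=x_i(y)$.

**Lemma 3 (Single-Observation Charge).** *Fix vectors $u,y$, a coordinate $i$, a loss $c\in[0,1]$, and $q\in(0,1]$ with $q\ge x_i(y)$. Let $M=\min\{G,L\}$ with $G\sim\mathrm{Geo}(q)$. Then*
$$c\ \le\ \mathbb E\,\Phi(u+Mc\,\mathbf e_i)-\Phi(u)+\eta\|u-y\|_1+\frac{\eta+1/L+q-x_i(y)}{q}.$$

*Proof.* Add $c\mathbf e_i$ to $u$ once per trial. Trial $j\le L$ takes place with probability $(1-q)^{j-1}=\Pr\{G=j\}/q$. Hence, by (1),
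$$\begin{aligned}
\mathbb E\,\Phi(u+Mc\,\mathbf e_i)-\Phi(u)
&=\sum_{j=1}^L\frac{\Pr\{G=j\}}{q}\Big(\Phi(u+jc\,\mathbf e_i)-\Phi(u+(j-1)c\,\mathbf e_i)\Big)\\
&\ge c\;\mathbb E\left[\frac{x_i(y)}{q}\cdot e^{-\eta\|u-y\|_1-\eta G}\cdot\mathbf 1[G\le L]\right].
\end{aligned}$$
The three factors in the bracket lie in $[0,1]$. They fall short of $1$ by at most $1-x_i(y)/q$, $\ \eta\|u-y\|_1+\eta G$, and $G/L$, respectively. Their product falls short of $1$ by at most the sum of these amounts. Now use $\mathbb EG=1/q$ and $c\le1$. ∎

**Theorem 4.** *With a known transition, Algorithm 1 with $\eta=1/\sqrt{HSAK}$ and $L=\lceil\sqrt{SAK/H}\,\rceil$ satisfies*
$$\mathcal R_K\le(3+\ln(SA))\,H^{3/2}\sqrt{SAK}.$$

*Proof.* Given $y_k$, the real episode visits $i$ with probability $x_i(y_k)$, and a trial for $i$ succeeds with the same probability. Since $\mathbb EM\le1/q$ when trials succeed with probability $q$, we get
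$$\mathbb E\big[1/x_{i_k^h}(y_k)\big]\le SA,\qquad\mathbb E\,\widehat\ell_k^h\le\ell_k^h .$$

Let $u$ be the sum of the estimators of all steps before $(k,h)$. Then $u-y_k$ is a sum of $h-1$ estimators, so $\mathbb E\|u-y_k\|_1\le(h-1)SA$. Apply Lemma 3 conditionally on $(u,y_k,i_k^h)$ and take expectations:
$$\mathbb E\,\ell_k(i_k^h)\le\mathbb E\big[\Phi(u+\widehat\ell_k^h)-\Phi(u)\big]+SA(\eta h+1/L).$$

Over all steps, the potential terms telescope to $\mathbb E\,\Phi(y_{K+1})-\Phi(0)$. Because $\mathbb Ez=0$,
$$\mathbb E\,\Phi(y_{K+1})\le\mathbb E\langle\mu^*,y_{K+1}\rangle\le\sum_k\langle\mu^*,\ell_k\rangle .$$
Each layer of an occupancy measure is a distribution, and the $|z_i|$ are independent exponentials of rate $\eta$. Therefore
$$-\Phi(0)\le\sum_h\mathbb E\max_{s,a}|z(h,s,a)|=\frac H\eta\sum_{j=1}^{SA}\frac1j\le\frac{H(1+\ln(SA))}{\eta}.\tag{2}$$
Thus $\mathcal R_K\le H(1+\ln(SA))/\eta+\eta H^2SAK+HSAK/L$. Substituting $\eta$ and $L$ finishes the proof. ∎

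### 3.2 Unknown Transition

DLC maintain shrinking confidence sets $\mathcal P_1\supseteq\mathcal P_2\supseteq\cdots$, recalled in Appendix A.2, and change Algorithm 1 in two places. Line 2 minimizes jointly over $(\pi,P)\in\Pi\times\mathcal P_k$. A trial for $i$ simulates its policy under the member of $\mathcal P_k$ that makes $i$ most likely. The trial therefore succeeds with probability
$$q(i)=\mathbb E_z\max_{P\in\mathcal P_k}\mu_{\pi_k}(i;P).\tag{3}$$

Shrinking $X$ only raises $\Phi$, so the telescoping argument survives. The one new cost is the term $q-x_i(y)$ in Lemma 3. Since $x(y)$ sums to one on each layer, this cost is the excess mass $\sum_{s,a}q(h,s,a)-1$. Appendix A bounds it and proves the following.

**Theorem 5.** *With an unknown transition, this algorithm with $\eta$ and $L$ as in Theorem 4 satisfies $\mathcal R_K=\widetilde{\mathcal O}(H^2S\sqrt{AK}+H^3S^3A)$.*

## 4 FTPL for Episodic AMDPs with Delayed Feedback

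With delays, $y_k$ sums only the estimators of episodes $j$ with $j+d_j<k$. When the losses of episode $k$ arrive, its trials are run with the stored $y_k$ and $\mathcal P_k$.

Lemma 3 already allows $y$ to lag behind $u$, at an expected price of $\eta SA$ per missing estimator. It remains to count the missing estimators, which we do in Appendix B. Our choice of $L$ is the one in DLC's proof.

**Theorem 6.** *With an unknown transition and delayed feedback, this algorithm with $\eta=1/\sqrt{HSA(K+\mathfrak D)}$ and $L=\lceil\sqrt{SAK/H}\,\rceil$ satisfies*
$$\mathcal R_K=\widetilde{\mathcal O}\big(H^2S\sqrt{AK}+H^{3/2}\sqrt{SA\mathfrak D}+H^3S^3A\big).$$

## 5 FTPL for Infinite-Horizon AMDPs

Here DLC cut time into $J$ epochs, each of length at most $\lceil T/J\rceil$. The policy $\pi_j$ of epoch $j$ is chosen as in line 2, using the estimators of earlier epochs and a planning oracle. The agent then runs a *switch*, which ends with her state distributed as if she had followed $\pi_j$ from time 1. If a switch outlasts its epoch, the next one starts when it ends.

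For whatever remains of the epoch, she follows $\pi_j$ and builds estimators as in line 3. No estimators are built during switches.

The steps outside switches are charged by Lemma 3 as before. Each switch takes $\mathcal O(D^2)$ expected steps. Appendix C gives the details.

**Theorem 7.** *Let $B=A^{1/2}(SD)^{2/3}T^{5/6}$. In a communicating AMDP satisfying Assumption 2, this algorithm with $\eta=S\sqrt{AT}/B$, $J=\lceil B/D^2\rceil$ and $L=\lceil SAT/B\rceil$ satisfies $\mathcal R_T\le29B$.*

These are the parameters of DLC, rounded and written in terms of $B$.

## 6 Conclusion

The four FTPL guarantees of DLC follow from one inequality about a single observation. It rests on the identity $\Pr\{G\ge j\}=\Pr\{G=j\}/q$, which cancels the importance weight before any error is estimated. The argument uses a uniform bound on ratios of shifted noise densities. We leave open whether a version of it can exploit the finer, coordinate-dependent stability of heavy-tailed perturbations.

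---

# Supplementary Materials

## A Analysis of the Unknown Transition Case (Theorem 5)

### A.1 Summing the Charges

We first record the argument of Theorem 4 in a form that serves all three extensions. Number the steps $n=1,\dots,N$. Step $n$ has a fixed layer $I_n$ and a fixed loss vector $\lambda_n$, supported on $I_n$, with entries in $[0,1]$. It also has three random objects:

- a compact set $X_n$ of occupancy measures, with potential $\Phi_n$;
- the vector $y_n$ given to FTPL, whose mean leader over $X_n$ we call $x_n$;
- the success probabilities $q_n\in[0,1]^{I_n}$ of a trial.

The step records at most one coordinate $i_n\in I_n$ and sets $\widehat\ell_n=M_n\lambda_n(i_n)\mathbf e_{i_n}$. Given $(X_n,y_n,q_n,i_n)$ and the earlier estimators, $M_n$ is distributed as $\min\{\mathrm{Geo}(q_n(i_n)),L\}$. If nothing is recorded, $\widehat\ell_n$ and every term involving $i_n$ are zero.

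**Lemma 8 (Total Charge).** *Suppose that:*

1. *$X_1\supseteq\dots\supseteq X_N\ni\mu^*$, and $X_1$ is not random;*
2. *$y_n$ is the sum of $\widehat\ell_1,\dots,\widehat\ell_{n-1}$ with a fixed set of $m_n$ terms omitted;*
3. *for each $i\in I_n$, both $x_n(i)$ and $\Pr\{i_n=i\mid X_n,y_n,q_n\}$ are at most $q_n(i)$.*

*Then*
$$\mathbb E\sum_n\lambda_n(i_n)-\sum_n\langle\mu^*,\lambda_n\rangle\le-\Phi_1(0)+\eta SA\sum_n(m_n+1)+\frac{SAN}L+\mathbb E\sum_n\big(\|q_n\|_1-1\big).$$

*Proof.* Condition 3 gives $\mathbb E\widehat\ell_n\le\lambda_n$ and
$$\mathbb E\,\frac{\eta+1/L+q_n(i_n)-x_n(i_n)}{q_n(i_n)}\le\mathbb E\sum_{i\in I_n}\big(\eta+1/L+q_n(i)-x_n(i)\big)=SA(\eta+1/L)+\mathbb E\|q_n\|_1-1 .$$
Let $u_n=\widehat\ell_1+\dots+\widehat\ell_n$. Condition 2 gives $\mathbb E\|u_{n-1}-y_n\|_1\le SA\,m_n$. Apply Lemma 3 with $u=u_{n-1}$ at every step that records a coordinate; at the other steps $u_n=u_{n-1}$. Condition 1 gives $\Phi_n\le\Phi_{n+1}$, so the potential terms sum to
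$$\sum_n\big(\Phi_n(u_n)-\Phi_n(u_{n-1})\big)\le\Phi_N(u_N)-\Phi_1(0)\le\langle\mu^*,u_N\rangle-\Phi_1(0).$$
Take expectations. ∎

### A.2 Confidence Sets

Let $\iota=\ln(10HSAK^2)$. Let $N_k^h(s,a)$ count the visits to $(h,s,a)$ before episode $k$, and put $\beta_k^h(s,a)=\iota/\max\{1,N_k^h(s,a)\}$. Let $\bar P_k$ be the empirical transition before episode $k$, taken to be uniform at unvisited triples. DLC's set $\mathcal P_k$ consists of the transitions $P$ such that, entrywise,
$$|P-\bar P_j|\le4\sqrt{\bar P_j\beta_j}+10\beta_j\qquad\text{for all }j\le k.\tag{4}$$
The constraint is vacuous at unvisited triples. If $\mathcal P_k$ is empty, the agent acts arbitrarily. Below, $p,\bar p,\beta$ denote corresponding entries of $\mathbb P,\bar P_k,\beta_k$.

**Coverage.** Bernstein's inequality states that the mean $\bar p$ of $r$ independent Bernoulli$(p)$ variables satisfies $|\bar p-p|\le\sqrt{2pt/r}+t/r$ with probability at least $1-2e^{-t}$. Draw in advance $K$ independent successors for each triple. Take $t=2\iota$ and a union bound over $h,s,a,s'$ and $r\le K$. With probability at least $1-1/K$, every deviation $\Delta=|\bar p-p|$ then satisfies
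$$\Delta\le2\sqrt{(\bar p+\Delta)\beta}+2\beta\le2\sqrt{\bar p\beta}+\Delta/2+4\beta .$$
On this event, $\mathbb P\in\mathcal P_k$ for all $k$.

For the analysis, replace $\mathcal P_k$ by $\{\mathbb P\}$ whenever $\mathbb P\notin\mathcal P_k$. This alters the run with probability at most $1/K$, so it changes the regret by at most $H$. The sets are still nested, and now they always contain $\mathbb P$.

**Width.** If $\mathbb P$ satisfies (4), then $\bar p\le p+\bar p/2+18\beta$, that is, $\bar p\le2p+36\beta$. Hence every $P\in\mathcal P_k$ satisfies, entrywise,
$$P\le p+8\sqrt{\bar p\beta}+20\beta\le p+12\sqrt{p\beta}+68\beta .\tag{5}$$
The final bound also holds trivially when $\mathcal P_k$ has been replaced by $\{\mathbb P\}$.

### A.3 Bounding the Excess Mass

**Lemma 9 (Excess Mass).** *Let $b_k^m=12\sqrt{S\beta_k^m}+104HS^2\beta_k^m$. For every $\pi\in\Pi$ and $h\in[H]$,*
$$\sum_{s,a}\max_{P\in\mathcal P_k}\mu_\pi(h,s,a;P)-1\ \le\ e\sum_{m<h}\sum_{s,a}\mu_\pi(m,s,a)\,b_k^m(s,a).$$

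*Proof.* For $m\le h$, define
$$w_m(s)=\sum_{g}\max_{P\in\mathcal P_k}\Pr\nolimits_{\pi,P}\{s^h=g\mid s^m=s\}-1,$$
where $g$ ranges over states. Then $0\le w_m\le S-1$ and $w_h=0$. The quantity to bound is $w_1(s^1)$.

Fix $m<h$ and $s$. Let $p(\cdot)$ and $\beta$ be the values of $\mathbb P^m$ and $\beta_k^m$ at $(s,\pi^m(s))$, and put $\xi(s')=12\sqrt{p(s')\beta}+68\beta$. Conditioning on the next state and using (5) gives
$$1+w_m(s)\le\sum_{s'}\big(p(s')+\xi(s')\big)\big(1+w_{m+1}(s')\big).$$
By Cauchy–Schwarz, $\sum_{s'}\xi(s')\le12\sqrt{S\beta}+68S\beta$. In the products $\xi w_{m+1}$, use the AM–GM bound $\xi\le p/H+104H\beta$ together with $w_{m+1}\le S-1$. This yields
$$w_m(s)\le\Big(1+\frac1H\Big)\sum_{s'}p(s')\,w_{m+1}(s')+b_k^m(s,\pi^m(s)).$$
Unroll this inequality and use $(1+1/H)^H\le e$. ∎

### A.4 Proof of Theorem 5

Apply Lemma 8 to the steps $n=(k,h)$ in time order. Take $\lambda_n=\ell_k^h$, $X_n=\{\mu_\pi(\cdot\,;P):\pi\in\Pi,\ P\in\mathcal P_k\}$, $m_n=h-1$, and $q_n$ as in (3). Condition 3 holds because $\mathcal P_k$ contains both the transition chosen by FTPL and the true one.

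Episode $k$ is generated by $\pi_k$ under $\mathbb P$, so Lemma 9 gives
$$\mathbb E\sum_n\big(\|q_n\|_1-1\big)\le eH\;\mathbb E\sum_{k,m}b_k^m(s_k^m,a_k^m).$$
We finish with the usual count of visits (Jaksch et al., 2010). A triple visited $r$ times contributes at most $2\sqrt{r\iota}$ to the sum of the $\sqrt\beta$ terms, and at most $\iota(2+\ln K)$ to the sum of the $\beta$ terms. Each layer has $SA$ triples and $K$ visits. The two sums are therefore at most $2H\sqrt{SAK\iota}$ and $HSA\iota(2+\ln K)$, and
$$\mathbb E\sum_n\big(\|q_n\|_1-1\big)=\mathcal O\big(H^2S\sqrt{AK\iota}+H^3S^3A\iota^2\big).\tag{6}$$

Bound (2) holds for any $X$. The other terms of Lemma 8 thus add up to at most $(3+\ln(SA))H^{3/2}\sqrt{SAK}$, as in Theorem 4. ∎

## B Analysis of the Delayed Feedback Case (Theorem 6)

The trials for episode $k$ depend only on $y_k$, $\mathcal P_k$, the trajectory and fresh randomness. We may therefore regard each estimator as built immediately and withheld until its loss arrives.

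Appendix A.4 now applies with one change:
$$m_{(k,h)}=h-1+H\,\big|\{j<k:j+d_j\ge k\}\big|.$$
Episode $j$ belongs to this set for at most $d_j$ values of $k$, so $\sum_n(m_n+1)\le H^2(K+\mathfrak D)$. Lemma 8, (2) and (6) give
$$\mathcal R_K\le\frac{H(1+\ln(SA))}\eta+\eta H^2SA(K+\mathfrak D)+\frac{HSAK}L+\widetilde{\mathcal O}\big(H^2S\sqrt{AK}+H^3S^3A\big).$$
Substituting $\eta$ and $L$ proves Theorem 6. ∎

## C Analysis of the Infinite-Horizon Case (Theorem 7)

### C.1 Switching Procedure

Let $\nu_\pi^t$ be the distribution of the state at time $t$ when $\pi$ is followed from $s^1$. Continue the process beyond time $T$ with zero losses, so that every switch can finish.

**Lemma 10 (Chandrasekaran and Tewari, 2021).** *For any $\pi\in\Pi$, any starting time and any starting state, there is a procedure of expected duration at most $12D^2$ whose end time $\tau$ satisfies*
$$\Pr\{\tau=t,\ s^t=s\}=\Pr\{\tau=t\}\,\nu_\pi^t(s).$$

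*Proof.* By Markov's inequality, each state $g\ne s^*$ can be reached from $s^*$ within $l=\lfloor2D\rfloor$ steps with probability at least $1/2$. Some single arrival time therefore has probability at least $1/(4D)$. By first waiting at $s^*$, we obtain a plan that is at $g$ after exactly $l$ steps with probability $p_g\ge1/(4D)$. For $g=s^*$, the plan is to wait. Let $p^*=\min_gp_g$.

An attempt first walks to $s^*$, arriving at some time $r$. It then draws $g\sim\nu_\pi^{r+l}$ and runs the plan for $g$. If it ends at $g$, it accepts with probability $p^*/p_g$. Attempts are repeated until one accepts.

Given the history up to time $r$, the attempt accepts in state $s$ with probability $p^*\nu_\pi^{r+l}(s)$. This proves the identity. The expected number of attempts is $1/p^*\le4D$, and each has conditional expected length at most $3D$. ∎

### C.2 Proof of Theorem 7

If $B\ge T$, the claim is trivial. Otherwise $D^2<\sqrt T\le B$, which gives $J\le2B/D^2$ and $J\le T$.

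Apply Lemma 8 with $n=t$ and $X_t=\{\mu_\pi:\pi\in\Pi\}$, recording nothing during switches. Here $q_t=x_t$ on layer $t$, so the excess mass is zero. Also $m_t+1\le\lceil T/J\rceil\le2T/J$.

To check condition 3, let $t$ lie in epoch $j$. Condition on $\pi_j$ and on the history at the start of its switch, which determines $y_t$. By Lemma 10, a coordinate $i$ of layer $t$ is recorded with probability $\Pr\{\tau\le t\}\,\mu_{\pi_j}(i)\le\mu_{\pi_j}(i)$. Averaging over $\pi_j$ bounds this by $q_t(i)$.

The unrecorded steps cost at most $12JD^2$ in expectation. Hence
$$\mathcal R_T\le-\Phi(0)+\frac{2\eta SAT^2}{J}+\frac{SAT}{L}+12JD^2.\tag{7}$$

It remains to bound $-\Phi(0)$, which equals $\mathbb E\max_\pi\langle\mu_\pi,z\rangle$ by symmetry of $z$. Put $\theta=1/(2\sqrt T)$. Since $\|\mu_\pi\|_2^2\le T$,
$$\mathbb E\,e^{\theta\eta\langle\mu_\pi,z\rangle}=\prod_i\frac1{1-\theta^2\mu_\pi(i)^2}\le\frac1{1-\theta^2T}=\frac43 .$$
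Jensen's inequality and a sum over the $A^S$ policies give
$$-\Phi(0)\le\frac{\ln(\frac43A^S)}{\theta\eta}\le\frac{2S\sqrt{AT}}\eta .$$
Using $B^3=A^{3/2}S^2D^2T^{5/2}$, the four terms of (7) are at most $2B$, $2B$, $B$ and $24B$. ∎

## D Why the Perturbation Must Be Fresh

This section is not used in the proofs. Suppose that line 2 of Algorithm 1 reuses a single $z$, while the trials still use fresh noise. Take $H=S=1$ and $A=2$, with constant losses $1/2$ and $1$. Let $2K$ be a square, so that $L=1/\eta=\sqrt{2K}$.

Fix any $z$ with $\|z\|_\infty\le L$, an event of probability $(1-1/e)^2$, and put $\Delta_k=y_k(1)-y_k(2)$. Action 2 is played if $\Delta_k>2L$, and action 1 is played if $\Delta_k<-2L$. Each update has size at most $L$, so $|\Delta_k|\le3L$ throughout.

By (1), every trial succeeds with probability $x_i(y_k)=x_i((\Delta_k,0))\ge e^{-3}/2$. A play of action 2 thus lowers $\Delta_k$ by at most $2e^3$ in expectation, whereas a play of action 1 raises it by at least $1/2$. If $n$ is the expected number of plays of action 2 given $z$, then
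$$3L\ge\mathbb E[\Delta_{K+1}\mid z]\ge(K-n)/2-2e^3n .$$
Hence $n=\Omega(K)$. Each such play adds $1/2$ to the regret, so $\mathcal R_K=\Omega(K)$.
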